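\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Horizon for Early Stopping\\ Without a Validation Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient disparity, the distance between the gradients of two training batches, has been proposed as a signal for stopping gradient descent without a validation set. We determine, up to logarithmic factors, for how long this signal, or any other signal computed from the training set, can be trusted on smooth non-convex losses. Suppose that the Hessian is $\alpha$-H\"older and that its negative eigenvalues have bounded $\ell_p$ norm. With $n$ examples and disparity $\sigma$, the worst-case critical training time is
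\[
\tau_*=\min\big\{(n/\sigma)^{2/(2+p+2/\alpha)},\ n^{1/p}\big\},
\]
which equals $n^{2/5}$ for $p=\alpha=\sigma=1$. (i) Before this time, a small observed disparity certifies that the model has not overfitted, in any dimension and without injected noise. (ii) Shortly after it, gradient descent can overfit by a constant, and no function of the training set can reliably choose a good stopping time.
\end{abstract}

\section{Introduction}

Early stopping is usually carried out by monitoring the loss on held-out examples \cite{prechelt}. These examples cannot be used for training, which is costly when labels are scarce. One would prefer to read the onset of overfitting from the training run itself. This paper determines when that can be done for ordinary mini-batch gradient descent (SGD) on smooth non-convex losses.

Forouzesh and Thiran \cite{ft} proposed to draw two batches from the training set and to track the distance between their gradients, which they call \emph{gradient disparity}. They proved that it controls the penalty paid on one batch for taking a single step on the other. Two further claims rest on experiments: that disparity is informative about the test error after many steps, and that this remains true although both batches have already been used for training.

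Known theory supports such claims only in extreme cases. Measure training time by $\tau=\gamma t$, where $\gamma$ is the learning rate and $t$ the number of steps. For smooth convex Lipschitz losses, the expected generalization gap is $O(\tau/n)$ \cite{hrs}. For non-convex losses the same argument carries a factor exponential in $\tau$, so for multi-epoch training it is vacuous beyond $\tau\approx\log n$. A single direction of negative curvature is enough to produce this factor.

We find the true time scale for a two-parameter family of non-convex losses. The parameter $p$ describes how fast the negative eigenvalues of the Hessian decay, and $\alpha$ describes how continuously the Hessian varies. Neither the dimension nor the number of positive eigenvalues is restricted. The answer is the time $\tau_*$ of the abstract, and Table~\ref{tab:main} gives examples. Up to logarithmic factors, three thresholds coincide at $\tau_*$: disparity stops certifying generalization, overfitting becomes possible, and early stopping from the training set becomes impossible (Theorems~\ref{thm:horizon} and~\ref{thm:stop}).

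\begin{table}[h]
\centering
\caption{The critical training time, up to logarithmic factors.}\label{tab:main}
\vspace{0.5em}
\begin{tabular}{l|l|c|c}
\toprule
Bound on the negative curvature & Hessian & $\sigma=1$ & General $\sigma$\\
\midrule
Trace ($p=1$) & Lipschitz & $n^{2/5}$ & $\min\{(n/\sigma)^{2/5},\,n\}$\\
Frobenius norm ($p=2$) & Lipschitz & $n^{1/3}$ & $\min\{(n/\sigma)^{1/3},\,\sqrt n\}$\\
Trace ($p=1$) & $\frac12$-H\"older & $n^{2/7}$ & $\min\{(n/\sigma)^{2/7},\,n\}$\\
Operator norm ($p=\infty$) & Lipschitz & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The exponent comes from a count of bits. Withholding $m$ random examples displaces the run by about $\sqrt m\,\sigma\tau/n$ in the stable directions. The unstable directions can be corrected with about $\tau^p$ bits, as long as the displacement is below $\tau^{-1/\alpha}$, the distance over which the observed Hessian is reliable. If $m\gg\tau^p$, the withheld examples then validate the original run. These requirements are compatible with $m\le n$ when $\tau\ll\tau_*$. Conversely, we construct a loss on which gradient descent spends its $\tau^p$ bits on a hash of the training set. The hash separates nearby training sets just far enough for each of them to fall into its own valley of the loss.

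\section{Related Work}

Stopping rules based on training gradients were proposed in \cite{mahsereci,ft}, without guarantees on the test error. Consistent estimates of the test error along gradient descent are known for specific models with Gaussian or independent features \cite{bellec,han}. We assume nothing about the data distribution.

Stability bounds for non-convex SGD either require decaying learning rates or grow exponentially with time \cite{hrs,kl}. This includes the bound of Chatterjee and Zielinski \cite{cz} in terms of gradient coherence. Closest to our upper bound is the work of Richards and Rabbat \cite{rr}. For full-batch gradient descent and a Lipschitz Hessian, they show that the exponent is governed by the most negative eigenvalue along the trajectory. Their motivation, like ours, is that negative curvature is observed to be mild in practice \cite{sagun}. Their bound remains exponential in the accumulated negative curvature.

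Information-theoretic bounds use the gradient variance when noise is injected \cite{negrea}. For unmodified SGD, Neu et al.\ \cite{neu} use the deviation from the population gradient, together with sensitivities to Gaussian perturbations that can grow with the dimension. Clerico et al.\ \cite{clerico} use a random initialization and the trace of the whole Hessian. Park et al.\ \cite{park} cover the reachable iterates under a piecewise contraction assumption. Tuci et al.\ \cite{tuci} allow expanding directions, but their bound contains the mutual information between the attractor and the data.

Existing lower bounds concern the stability parameter of non-convex SGD \cite{zhang}, or the gap of gradient descent on non-smooth convex losses \cite{akl,ssk}. Gastpar et al.\ \cite{gastpar1,gastpar2} show that the test error of some algorithms cannot be estimated from the training set.

Several of our tools are borrowed. Stabilizing a system with a number of bits set by its unstable eigenvalues is the idea behind the data-rate theorems of control theory \cite{ne,tm}. Random held-out subsets are used in \cite{negrea}, and dyadic decompositions of the sample in \cite{fv,bkz}. Storing the sample in the iterate is a device of \cite{ssk}. Our use of polynomial interpolation plays the role of the parity examples in \cite{gastpar1}.

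\paragraph{Summary of Comparison to Related Work} For the losses considered here, we know of no published dimension-free guarantee for multi-epoch training beyond time $O(\log n)$, and of no matching lower bound. We obtain the optimal power of $n$ and of the disparity for every $p$ and $\alpha$.

\section{Disparity and Negative Curvature}

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn i.i.d.\ from a distribution $D$. For a loss $\ell(w,z)$ with $w\in\R^d$, write $L(w)=\E_{z\sim D}\,\ell(w,z)$. Write $L_B$ for the average loss over the indices in $B\subseteq[n]$, and $L_S=L_{[n]}$. From a fixed $w_0$, SGD performs the updates
\[
w_{u+1}=w_u-\gamma\nabla L_{B_u}(w_u),
\]
where the $B_u$ are independent uniform subsets of $[n]$ of size $b$, independent of $S$. The case $b=n$ is gradient descent. We assume that each $\ell(\cdot,z)$ is twice continuously differentiable and that, in operator norm,
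\begin{equation}\label{eq:smooth}
\norm{\nabla^2\ell(w,z)}\le\beta\le1/\gamma,\qquad
\norm{\nabla^2\ell(w,z)-\nabla^2\ell(w',z)}\le\rho\norm{w-w'}^\alpha ,
\end{equation}
for some $\alpha\in(0,1]$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Let $g_{u,i}=\nabla\ell(w_u,z_i)-\nabla L_S(w_u)$, and set
\[
\sigma_u^2=\frac1n\sum_{i=1}^n\norm{g_{u,i}}^2,\qquad
\hat\sigma_u^2=\frac1b\sum_{i\in B_u}\norm{g_{u,i}}^2+\frac1b\Big\lVert\sum_{i\in B_u}g_{u,i}\Big\rVert^2 .
\]
The gradients of two disjoint random batches of size $b\le n/2$ are at mean squared distance $2n\sigma_u^2/(b(n-1))$. Thus $\sigma_u$ is the train-train gradient disparity of \cite{ft}, before their re-scaling of the loss, normalized for the batch size. The quantity $\hat\sigma_u^2$ is its counterpart on the batch that was drawn, and its mean over $B_u$ is at most $2\sigma_u^2$. The \emph{mean disparity} of the first $t$ steps is
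\begin{equation}\label{eq:D}
\cD_t=\frac1t\bigg[\sum_{u<t}\sigma_u+\Big(\frac nb\sum_{u<t}(\sigma_u^2+\hat\sigma_u^2)\Big)^{1/2}\bigg].
\end{equation}
If $\sigma_u$ and $\hat\sigma_u$ are at most $\sigma$, then $\cD_t\le3\sigma$ from the end of the first epoch onward.

For a symmetric matrix $H=H_+-H_-$, the matrix $H_-$ is its negative part, and $\norm{H_-}_p$ is the $\ell_p$ norm of the eigenvalues of $H_-$. With $\tau=\gamma t$, the \emph{accumulated negative curvature} is
\begin{equation}\label{eq:K}
K_t=\sum_{u<t}\nu_u,\qquad \nu_u=\gamma\max_{i\le n}\,\tr\big(\nabla^2\ell(w_u,z_i)+I/\tau\big)_- .
\end{equation}
Eigenvalues above $-1/\tau$ do not contribute. Both $\cD_t$ and $K_t$ are computed from the training set along a single run. We set $\cD_0=K_0=0$.

\begin{theorem}\label{thm:bound}
Assume (\ref{eq:smooth}). Let $f(w,z)\in[0,1]$ be $G$-Lipschitz in $w$, with $G>0$. Let $T\ge1$, $\delta\in(0,1)$ and $\Lambda=\ln(2nT/\delta)$. With probability at least $1-\delta$ over $S$ and the batches, for all $0\le t\le T$ and with $\tau=\gamma t$,
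\begin{equation}\label{eq:bound}
\Big|\E_{z\sim D}f(w_t,z)-\frac1n\sum_{i=1}^nf(w_t,z_i)\Big|\le
\cB_t:=C\Lambda^2\sqrt{1+K_t}\,\Big[\big(G+(\rho\tau)^{1/\alpha}\big)\frac{\tau\cD_t}{n}+\frac1{\sqrt n}\Big].
\end{equation}
\end{theorem}

The function $f$ may be the training loss or another criterion, such as a ramp loss. The term $G\tau\cD_t/n$ has the form of the convex stability bound. Negative curvature enters through a square root, where stability arguments give an exponential. The factor $(\rho\tau)^{1/\alpha}$ may look like an artifact of the proof, but the next section shows that it is necessary.

\section{Overfitting Horizon}

For $p\in[1,\infty]$ and $\alpha\in(0,1]$, let $\cF_{p,\alpha}$ be the class of losses with values in $[0,1]$, in any dimension, such that for all $w,w',z$,
\[
\norm{\nabla\ell(w,z)}\le1,\quad \norm{\nabla^2\ell(w,z)}\le1,\quad
\norm{\nabla^2\ell(w,z)_-}_p\le1,\quad
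\norm{\nabla^2\ell(w,z)-\nabla^2\ell(w',z)}\le\norm{w-w'}^\alpha .
\]
For a disparity level $\sigma\in[n^{-10},1]$, define
\begin{equation}\label{eq:tau}
\tau_*=\min\big\{(n/\sigma)^{2/(2+p+2/\alpha)},\ n^{1/p}\big\},
\end{equation}
with $\tau_*=1$ when $p=\infty$.

\begin{theorem}\label{thm:horizon}
Let $\gamma\le1$.
\begin{enumerate}
\item[(i)] Suppose that $1\le\gamma T\le\tau_*$. For every $\ell\in\cF_{p,\alpha}$, every distribution and every batch size, the following holds with probability at least $1-\delta$: if $\cD_T\le\sigma$, then
\[
\max_{t\le T}|L(w_t)-L_S(w_t)|\le\max_{t\le T}\cB_t\le C\Lambda^2\sqrt{\gamma T/\tau_*}.
\]
\item[(ii)] There is an absolute constant $C_*$ with the following property. Let $n\ge C_*$ and $T=\lceil C_*\tau_*\ln^2 n/\gamma\rceil$. Suppose that $b=n$, or that $b$ is arbitrary and $\gamma\le n^{-3}$. There are a loss $\ell\in\cF_{p,\alpha}$ in dimension $O(n^6)$ and a distribution for which, starting from $w_0=0$, with probability at least $0.9$,
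\[
\cD_T\le\sigma,\qquad L(w_T)\ge L_S(w_T)+c,\qquad L(w_T)\ge L(w_0)+c .
\]
\end{enumerate}
\end{theorem}

Part (i) follows from Theorem~\ref{thm:bound} with $f=\ell$ and $G=\rho=1$. Put $\tau=\gamma T$. The inequality $(x-1/a)_+\le a^{p-1}x^p$ for $x\ge0$, $a>0$, gives $K_t\le(\gamma t)^p\le\tau^p$. Since $t\cD_t$ is non-decreasing,
\[
\cB_t\le C\Lambda^2\Big(\frac{\sigma\tau^{1+p/2+1/\alpha}}{n}+\frac{\tau^{p/2}}{\sqrt n}\Big)\le C\Lambda^2\sqrt{\tau/\tau_*}.
\]
For $p=\infty$ we have $\tau=1$ and $K_t=0$, and the same conclusion holds.

Part (ii) is proved in Appendix~\ref{app:lower}. The run goes through three phases, each lasting $\tau_*$ up to logarithms.
\begin{enumerate}
\item It stores the training set in its coordinates, with amplitude $s=\sigma\tau_*/n$. Training sets that differ in more than $m\approx\tau_*^p$ examples are then at distance at least $s\sqrt m$.
\item It amplifies a hash of the training set along $O(m\log n)$ weakly unstable directions. This separates the training sets that differ in at most $m$ examples.
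\item All training sets are now about $r=\tau_*^{-1/\alpha}$ apart or more. There is room for a separate valley next to each of them, with curvature of order $-r^\alpha=-1/\tau_*$, and the run descends into its own valley.
\end{enumerate}
The valleys are disjoint, so at any point they add at most two negative directions.

\section{Early Stopping Criterion}

A \emph{stopping rule} is any function $\hat t\in\{0,\dots,T\}$ of the training set, the batches and independent randomness. It may know the loss, inspect the whole run in hindsight, and retrain on subsets of $S$. This covers gradient disparity with any re-scaling and any patience, as well as stopping times selected by cross-validation. The \emph{regret} of the rule is $L(w_{\hat t})-\min_{t\le T}L(w_t)$.

\begin{theorem}\label{thm:stop}
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:bound} with $f=\ell$, let $\hat t$ minimize $L_S(w_t)+\cB_t$ and let $t^*$ minimize $L(w_t)$. With probability at least $1-\delta$, the regret is at most $2\cB_{t^*}$. In the setting of Theorem~\ref{thm:horizon}(i), this is at most $C\Lambda^2\sqrt{\gamma T/\tau_*}$ whenever $\cD_T\le\sigma$.
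\item[(ii)] Take the parameters and the loss of Theorem~\ref{thm:horizon}(ii). For every stopping rule there is a distribution under which, with probability at least $1/3$, $\cD_T\le\sigma$ and the regret is at least $c$.
\end{enumerate}
\end{theorem}

Part (i) holds because, on the event of Theorem~\ref{thm:bound},
\[
L(w_{\hat t})\le L_S(w_{\hat t})+\cB_{\hat t}\le L_S(w_{t^*})+\cB_{t^*}\le L(w_{t^*})+2\cB_{t^*}.
\]
Part (ii) is proved in Appendix~\ref{app:lower}. Together they show that, on these classes, no stopping rule has a polynomially longer worst-case horizon than the rule based on (\ref{eq:bound}).

\section{Discussion and Final Remarks}

\textbf{Role of Disparity.} A smaller disparity provably permits longer training, but with diminishing returns. For $p=\alpha=1$ the horizon grows as $\sigma^{-2/5}$ until it reaches $n$. If negative curvature is bounded only in operator norm, a run with disparity $n^{-10}$ can overfit in time $O(\log^2n)$. A guarantee based on disparity therefore needs information on curvature as well.

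\textbf{Label Noise Level.} The hard distributions in Theorem~\ref{thm:stop}(ii) have either clean labels or uniformly random labels. Outside an event of probability $1/n$, they produce the same runs. The final phase lowers the test loss in the first case and raises it in the second.

\textbf{Batch Hessians.} Negative curvature may cancel between examples. Theorem~\ref{thm:bound} remains true with $\nu_u=\gamma\tr(\nabla^2L_{B_u}(w_u)+I/\tau)_-$, provided that $1/\sqrt n$ is replaced by $\sqrt{(1+\beta\tau)/n}$ (Appendix~\ref{app:batch}).

\textbf{Limitations.} The constants are large, and (\ref{eq:smooth}) excludes ReLU activations. The hard loss is not a standard neural network, so our lower bound does not contradict the experiments of \cite{ft}. For $b<n$, the lower bound is proved only for small learning rates. We also do not know the horizon for losses with bounded derivatives of order four or higher.

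\begin{thebibliography}{99}\small
\bibitem{prechelt} L. Prechelt. Early stopping -- but when? In \emph{Neural Networks: Tricks of the Trade}, 1998.
\bibitem{ft} M. Forouzesh and P. Thiran. Disparity between batches as a signal for early stopping. \emph{ECML PKDD}, 2021. arXiv:2107.06665.
\bibitem{hrs} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{mahsereci} M. Mahsereci, L. Balles, C. Lassner and P. Hennig. Early stopping without a validation set. arXiv:1703.09580, 2017.
\bibitem{bellec} P. Bellec and K. Tan. Uncertainty quantification for iterative algorithms in linear models with application to early stopping. Preprint, 2024.
\bibitem{han} Q. Han and M. Imaizumi. Precise gradient descent training dynamics for finite-width multi-layer neural networks. arXiv:2505.04898, 2025.
\bibitem{kl} I. Kuzborskij and C. Lampert. Data-dependent stability of stochastic gradient descent. \emph{ICML}, 2018.
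\bibitem{cz} S. Chatterjee and P. Zielinski. On the generalization mystery in deep learning. arXiv:2203.10036, 2022.
\bibitem{rr} D. Richards and M. Rabbat. Learning with gradient descent and weakly convex losses. \emph{AISTATS}, 2021. arXiv:2101.04968.
\bibitem{sagun} L. Sagun, U. Evci, V. U. G\"uney, Y. Dauphin and L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
\bibitem{negrea} J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti and D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. \emph{NeurIPS}, 2019.
\bibitem{neu} G. Neu, G. K. Dziugaite, M. Haghifam and D. M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. \emph{COLT}, 2021.
\bibitem{clerico} E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. arXiv:2209.02525, 2022.
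\bibitem{park} S. Park, U. \c{S}im\c{s}ekli and M. A. Erdogdu. Generalization bounds for stochastic gradient descent via localized $\varepsilon$-covers. \emph{NeurIPS}, 2022.
\bibitem{tuci} M. Tuci, C. Korkmaz, U. \c{S}im\c{s}ekli and T. Birdal. Generalization at the edge of stability. arXiv:2604.19740, 2026.
\bibitem{zhang} Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen and M. Goswami. Stability of SGD: tightness analysis and improved bounds. \emph{UAI}, 2022.
\bibitem{akl} I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.
\bibitem{ssk} M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. \emph{ALT}, 2025.
\bibitem{gastpar1} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Fantastic generalization measures are nowhere to be found. \emph{ICLR}, 2024. arXiv:2309.13658.
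\bibitem{gastpar2} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.
\bibitem{ne} G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 2004.
\bibitem{tm} S. Tatikonda and S. Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control}, 2004.
\bibitem{fv} V. Feldman and J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.
\bibitem{bkz} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem{delyon} B. Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.}, 2009.
\end{thebibliography}

\appendix
\section{Organization of the Appendix}
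\begin{itemize}
\item Appendix~\ref{app:tools} collects the standard results that we use.
\item Appendix~\ref{app:upper} proves Theorem~\ref{thm:bound} and its variant for batch Hessians.
\item Appendix~\ref{app:lower} proves Theorems~\ref{thm:horizon}(ii) and~\ref{thm:stop}(ii).
\end{itemize}

\section{Additional Results}\label{app:tools}

\emph{Hoeffding's inequality.} The average of $m$ independent variables in $[-a,a]$ is within $a\sqrt{2\ln(2/\eta)/m}$ of its mean with probability at least $1-\eta$. Applied to random sign vectors, it shows that for $Q\ge2$ there are $Q$ unit vectors in dimension at most $C\ln Q$ whose pairwise inner products lie in $[-1/2,1/2]$.

\emph{Ville's inequality.} A non-negative supermartingale satisfies $\PP(\sup_tX_t\ge a)\le\E X_0/a$.

\emph{Eigenvalues.} By Weyl's inequality, the ordered eigenvalues of symmetric matrices $H$ and $H'$ differ by at most $\norm{H-H'}$. The map $H\mapsto\norm{H_-}_p$ is convex and subadditive, because it is the maximum of $-\tr(HY)$ over the positive semi-definite $Y$ in the unit ball of the dual norm.

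The following lemma is a variant of an inequality in \cite{delyon}.

\begin{lemma}\label{lem:mart}
Let $(x_u)$ be adapted and square-integrable, and let $\E_u$ denote expectation given the past of $x_u$. With probability at least $1-\eta$, for all $t$,
\[
\sum_{u<t}x_u\le\sum_{u<t}\big(\E_ux_u+x_u^2+\E_ux_u^2\big)+\ln(1/\eta).
\]
\end{lemma}
\begin{proof}
For all real $x$ we have $e^{x-x^2}\le1+x+x^2$. Indeed, $x-x^2\le\ln(1+x)$ for $x\ge-1/2$, and otherwise $e^{x-x^2}<3/4\le1+x+x^2$. Hence $\exp\sum_{u<t}(x_u-x_u^2-\E_ux_u-\E_ux_u^2)$ is a supermartingale, and Ville's inequality applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:bound}}\label{app:upper}

Let $\eta=e^{-10\Lambda}$ and $c_0=e^{-21}$. The case $t=0$ is Hoeffding's inequality, with failure probability $\eta$. Fix integers $1\le t\le T$ and $1\le M\le n$, and put
\[
r_0=\frac1{G+(\rho\tau)^{1/\alpha}},\qquad
\mathcal R=\{2^{-i}r_0:0\le i\le\lceil\log_2n\rceil\},\qquad
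s=\frac{\tau\cD_t}n,\qquad \varepsilon=\frac s{r_0}+\frac1{\sqrt n}.
\]
Then $Gr_0\le1$ and $\gamma\rho r_0^\alpha\le1/t$. We show that the gap is at most $C\Lambda^2\sqrt M\varepsilon$ whenever $K_t\le M$, simultaneously for all $t$ and $M$. The theorem follows by taking $M=\max\{1,\lceil K_t\rceil\}$, since (\ref{eq:bound}) is trivial when $K_t>n$.

We use the following consequence of Markov's inequality.
\begin{quote}
$(\ast)$ If each event in a finite family has probability at most $\eta$, then with probability at least $1-n\eta$, at most a fraction $1/n$ of them occur.
\end{quote}
It is applied to at most $2Tn^3$ families, so the total failure probability is at most $(2Tn^4+1)\eta\le\delta$.

\subsection{Corrected Runs}

Let $J\subset[n]$ have size $1\le m\le n/2$. Replace the batch loss by
\[
\phi_u=\frac1b\sum_{i\in B_u\setminus J}\ell(\cdot,z_i)+\frac{|B_u\cap J|}{b}\,L_{[n]\setminus J},
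\]
which is a convex combination of losses of examples outside $J$. For $r\in\mathcal R$, let $q^2=c_0r^2/(10M)$. An array of integers $(k_{u,j})_{u<t,\,j\le\min\{M,d\}}$ defines a \emph{corrected run} by $v_0=w_0$ and
\[
\tilde v_u=v_u-q\sum_jk_{u,j}\,a_{u,j},\qquad v_{u+1}=\tilde v_u-\gamma\nabla\phi_u(\tilde v_u).
\]
Here $a_{u,1},a_{u,2},\dots$ is an orthonormal eigenbasis of $\nabla^2\phi_u(v_u)$, ordered by increasing eigenvalue and chosen by a fixed measurable rule.

Let $V_J$ be the set of endpoints $v_t$, over all $r\in\mathcal R$ and all arrays with $\sum_{u,j}|k_{u,j}|\le20M/c_0$. There are at most $(2tM+1)^{20M/c_0}$ such arrays, so
\begin{equation}\label{eq:count}
\ln|V_J|\le CM\Lambda .
\end{equation}
The set $V_J$ depends only on the batches and on the examples outside $J$.

\subsection{Tracking the True Run}

\begin{lemma}\label{lem:track}
Fix $r\in\mathcal R$ and $m\le n/2$. With probability at least $1-n\eta$ over $S$ and the batches, if $K_t\le M$ then
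\[
\PP_J\big(\dist(w_t,V_J)>r\big)\le C\Lambda\,\frac{ms^2}{r^2}+\frac1n ,
\]
where $J$ is a uniform subset of size $m$.
\end{lemma}

\beg\begin{proof}
Fix $J$ and let $e_u=v_u-w_u$. Choose $k_{u,j}$ by rounding $\ip{e_u}{a_{u,j}}/q$ toward zero, and let $N_u=\sum_j|k_{u,j}|$. Given $S$, the vector $e_u$ depends only on $B_0,\dots,B_{u-1}$. Let $\theta$ be the first $u\le t$ with $\norm{e_u}>r$, or $\infty$ if there is none. Since $\sum_ig_{u,i}=0$, the error caused by withholding $J$ is
\begin{equation}\label{eq:xi}
\xi_u:=\gamma(\nabla L_{B_u}-\nabla\phi_u)(w_u)
=\frac\gamma b\sum_{i\in B_u\cap J}g_{u,i}+\frac{\gamma|B_u\cap J|}{b(n-m)}\sum_{i\in J}g_{u,i}.
\end{equation}

\emph{One step.} Let $u<\min\{\theta,t\}$. Write $e=e_u$, $\tilde e=\tilde v_u-w_u$ and $X=\gamma\nabla^2\phi_u(v_u)$, so that $\norm X\le1$. Let $e'=(I-X_+)\tilde e$. In the eigenbasis of $X$, passing from $e$ to $\tilde e$ and then to $e'$ shrinks each coordinate without changing its sign. Therefore
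\begin{equation}\label{eq:firm}
\norm{e'}^2\le\norm e^2-\norm{e-e'}^2,\qquad \norm{e-e'}^2\ge\norm{e-\tilde e}^2\ge q^2N_u .
\end{equation}
Both $w_u$ and $\tilde v_u$ are within $r_0$ of $v_u$. By (\ref{eq:smooth}),
\[
e_{u+1}=e'+X_-\tilde e+y+\xi_u\qquad\text{for some $y$ with }\norm y\le\norm e/t .
\]
Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\gamma(\nabla^2\phi_u(w_u)+I/\tau)_-$. By convexity, $\sum_j\kappa_j\le\nu_u$. By Weyl's inequality, the $j$th largest eigenvalue of $X_-$ is at most $\kappa_j+2/t$. For $j\le M$, the $j$th coordinate of $\tilde e$ is at most $q$ in absolute value. For $j>M$ we have $\kappa_j\le\nu_u/M$. Hence
\begin{equation}\label{eq:Q}
Q:=\ip{\tilde e}{X_-\tilde e}\le q^2\nu_u+\Big(\frac2t+\frac{\nu_u}M\Big)\norm e^2 .
\end{equation}
We also have $\ip{e'}{X_-\tilde e}=Q$, $\norm{X_-\tilde e}^2\le Q$, and
\[
2\ip{e'}{\xi_u}\le2\ip e{\xi_u}+\tfrac12\norm{e-e'}^2+2\norm{\xi_u}^2 .
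\]
Expanding the square and using (\ref{eq:firm}) and (\ref{eq:Q}) gives
\begin{align}
\norm{e_{u+1}}^2&\le\norm e^2-\tfrac12q^2N_u+5Q+5\norm e^2/t+2\ip e{\xi_u}+5\norm{\xi_u}^2\nonumber\\
&\le(1+\epsilon_u)\norm{e_u}^2-\tfrac12q^2N_u+5q^2\nu_u+2\ip{e_u}{\xi_u}+5\norm{\xi_u}^2,\label{eq:step}
\end{align}
where $\epsilon_u=15/t+5\nu_u/M$.

\emph{Summation.} Suppose that $K_t\le M$. Then $\sum_{u<t}\epsilon_u\le20$ and $5q^2K_t\le c_0r^2/2$. Suppose also that
\begin{equation}\label{eq:force}
\sum_{u<t'}\big(2\ip{e_u}{\xi_u}+5\norm{\xi_u}^2\big)\le c_0r^2/2\qquad\text{for all }t'\le\min\{\theta,t\}.
\end{equation}
By (\ref{eq:step}), the quantity $Z_{t'}=\norm{e_{t'}}^2+\frac12q^2\sum_{u<t'}N_u$ satisfies $Z_{t'}\le c_0r^2+\sum_{u<t'}\epsilon_uZ_u$ for these $t'$. By induction, $Z_{t'}\le c_0r^2\prod_{u<t'}(1+\epsilon_u)\le r^2$. It follows that $\theta=\infty$ and $\sum_{u<t}N_u\le20M/c_0$. Thus $v_t\in V_J$ and $\dist(w_t,V_J)\le r$.

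\emph{Randomness of the batches.} Let $\E_u$ denote expectation over $B_u$, and put
\[
Y_1=\sum_{u<t}\norm{\E_u\xi_u},\qquad Y_2=\sum_{u<t}\big(\norm{\xi_u}^2+\E_u\norm{\xi_u}^2\big).
\]
Apply Lemma~\ref{lem:mart} to $x_u=\lambda\mathbf 1\{u<\theta\}\ip{e_u}{\xi_u}$ with $\lambda=80\Lambda/(c_0r^2)$. Outside an event of probability $\eta$, the left side of (\ref{eq:force}) is at most
\[
2rY_1+(160\Lambda/c_0+5)Y_2+c_0r^2/4 .
\]
In that case (\ref{eq:force}) holds as soon as $Y_1^2+\Lambda Y_2\le cr^2$. By $(\ast)$, with probability at least $1-n\eta$ the exceptional event occurs for at most a fraction $1/n$ of the sets $J$.

\emph{Randomness of $J$.} Now fix $S$ and the batches, which fixes the true run. For any $B\subseteq[n]$, with $p_1=m/n$ and $p_2=m(m-1)/(n(n-1))\le p_1$,
\[
\E_J\Big\lVert\sum_{i\in B\cap J}g_{u,i}\Big\rVert^2=(p_1-p_2)\sum_{i\in B}\norm{g_{u,i}}^2+p_2\Big\lVert\sum_{i\in B}g_{u,i}\Big\rVert^2 .
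\]
This is at most $m\sigma_u^2$ for $B=[n]$, and at most $mb\hat\sigma_u^2/n$ for $B=B_u$. By (\ref{eq:xi}), $\E_u\xi_u=\frac\gamma{n-m}\sum_{i\in J}g_{u,i}$, so Minkowski's inequality gives $\E_JY_1^2\le4ms^2$. Again by (\ref{eq:xi}), and using $\E_u\hat\sigma_u^2\le2\sigma_u^2$,
\[
\E_J\norm{\xi_u}^2\le\frac{\gamma^2m}{nb}(2\hat\sigma_u^2+8\sigma_u^2),\qquad
\E_J\E_u\norm{\xi_u}^2\le\frac{12\gamma^2m}{nb}\sigma_u^2 .
\]
Hence $\E_JY_2\le20ms^2$. Markov's inequality for $Y_1^2+\Lambda Y_2$ completes the proof.
\end{proof}

\subsection{From Tracking to Generalization}

Let $\pi$ be a uniform permutation of $[n]$ and let $l_0=\lfloor\log_2(n/2)\rfloor$. For $0\le l\le l_0$, let $J_l$ consist of the first $2^l$ entries of $\pi$. Put
\[
A_l(v)=2^{-l}\sum_{i\in J_l}\big(f(v,z_i)-\E_{z\sim D}f(v,z)\big).
\]
Fix $\pi$. For $l<l_0$, the sets $V_{J_l}$ and $V_{J_{l+1}}$ are independent of the examples in $J_l$. By Hoeffding's inequality and (\ref{eq:count}), outside an event of probability $\eta$,
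\begin{equation}\label{eq:link}
|A_l(v)-A_l(v')|\le C\min\{G\norm{v-v'},1\}\sqrt{M\Lambda/2^l}\qquad\text{for all }v\in V_{J_l},\ v'\in V_{J_{l+1}}.
\end{equation}
Likewise, outside an event of probability $\eta$, $|A_{l_0}(v)|\le C\sqrt{M\Lambda/n}$ for all $v\in V_{J_{l_0}}$.

Apply $(\ast)$ to these events, indexed by $\pi$, and apply Lemma~\ref{lem:track} for all $r$ and $m$. Fix $S$ and the batches such that all the resulting conclusions hold and $K_t\le M$. From now on, expectations are over $\pi$ only.

Let $v^l$ be a point of $V_{J_l}$ closest to $w_t$, chosen as a function of the set $J_l$. Let $d_l=\min\{G\norm{v^l-w_t},1\}$. Since $Gr_0\le1$, Lemma~\ref{lem:track} gives $\PP(d_l>x)\le C\Lambda2^l\varepsilon^2/x^2$ for $1/n\le x\le1$. Integrating this bound, truncated at $1$, yields
\begin{equation}\label{eq:dl}
\E d_l\le C\sqrt{\Lambda2^l}\,\varepsilon .
\end{equation}
The signed generalization gap equals $\E A_0(w_t)$. Given $J_{l+1}$, the set $J_l$ is a uniform half of it, so $\E A_l(v^{l+1})=\E A_{l+1}(v^{l+1})$. Consequently
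\[
\E A_0(w_t)=\E\big[A_0(w_t)-A_0(v^0)\big]+\sum_{l<l_0}\E\big[A_l(v^l)-A_l(v^{l+1})\big]+\E A_{l_0}(v^{l_0}).
\]
The exceptional permutations contribute at most $2/n$ to each term. By (\ref{eq:link}) and (\ref{eq:dl}),
\[
|\E A_0(w_t)|\le2\E d_0+C\sum_{l<l_0}\sqrt{\frac{M\Lambda}{2^l}}\,\E[d_l+d_{l+1}]+C\sqrt{\frac{M\Lambda}n}+\frac{2(l_0+1)}n\le C\Lambda^2\sqrt M\,\varepsilon .
\]
This proves Theorem~\ref{thm:bound}. \qed

\subsection{Batch Hessians}\label{app:batch}

Suppose that $\nu_u$ is defined from $\nabla^2L_{B_u}(w_u)$. This matrix is within $2\beta|B_u\cap J|/b$ of $\nabla^2\phi_u(w_u)$. By Weyl's inequality, (\ref{eq:step}) holds after adding $10\gamma\beta|B_u\cap J|/b$ to $\epsilon_u$. The sum of the added terms has mean $10\beta\tau m/n$ over $J$. When it is at most $1$, the summation step is unchanged, since $c_0=e^{-21}$. The bound of Lemma~\ref{lem:track} therefore increases by at most $10\beta\tau m/n$. The rest of the proof applies with $\varepsilon+\sqrt{\beta\tau/n}$ in place of $\varepsilon$.

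\section{Proof of Theorems~\ref{thm:horizon}(ii) and~\ref{thm:stop}(ii)}\label{app:lower}

\subsection{Construction}

Let $c_1\le1/2$ be a small absolute constant, fixed below, and put
\[
\lambda=\frac1{\tau_*},\qquad \mu=\frac\lambda{\ln n},\qquad s=\frac{\sigma\tau_*}n,\qquad r=c_1\tau_*^{-1/\alpha},\qquad m=\lfloor\tau_*^p\rfloor ,
\]
with $m=n$ if $p=\infty$. By (\ref{eq:tau}), $1\le\tau_*\le(n/\sigma)^{2/5}$. For finite $p$ we also have $s\tau_*^{p/2}\le\tau_*^{-1/\alpha}$, with equality if $m<n$. Hence
\begin{equation}\label{eq:par}
1\le m\le n,\qquad n^{-11}\le s\le n^{-3/5},\qquad c_1s\le r\le c_1,\qquad r^\alpha\ge c_1\lambda,\qquad s\sqrt{m+1}\ge r\ \text{ if }m<n .
\end{equation}

\emph{Data.} Choose a prime $N\in[n^3,2n^3]$. An example is an input--label pair in $\mathcal Z=\mathbb F_N^2$. Let $D_0$ be uniform on $\mathcal Z$. For a polynomial $P$ of degree less than $n$, let $D_P$ be uniform on the graph of $P$. Let $\mathcal A$ be the family of $n$-element subsets of $\mathcal Z$ with distinct inputs. For $A\in\mathcal A$, let $\Gamma(A)\supseteq A$ be the graph of the polynomial of degree less than $n$ that interpolates $A$.

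\emph{Hash.} Call $A,A'\in\mathcal A$ neighbors if $0<|A'\setminus A|\le m$. Each set has fewer than $(nN^2+1)^m$ neighbors, so greedy coloring gives neighbors different colors using at most that many colors. Assign nearly orthogonal vectors to the colors, as in Appendix~\ref{app:tools}. This gives unit vectors $a_A\in\R^k$, with $k\le Cm\ln n$, such that $|\ip{a_A}{a_{A'}}|\le1/2$ for all neighbors. Choose also unit vectors $\theta_A\in\R^{k'}$, with $k'\le Cn\ln n$, such that $|\ip{\theta_A}{\theta_{A'}}|\le1/2$ for all $A\ne A'$.

\emph{Parameters.} Write $w=(v,u,y)\in\R^{\mathcal Z}\times\R^k\times\R^{k'}$, so that $d=O(n^6)$. Let $\epsilon=s^3/d$ and $v_A=s\mathbf 1_A$. Define orthogonal coordinates
\[
\zeta_A=\ip y{\theta_A}+r,\qquad o_A=\big(v-v_A,\ u-ra_A,\ y-\ip y{\theta_A}\theta_A\big).
\]

\emph{Loss.} Fix three smooth functions on $\R$:
\begin{itemize}
\item $h$ is non-decreasing, is the identity on $[-1,1]$, and is locally constant outside $[-2,2]$;
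\item $\chi$ is non-increasing, equals $1$ on $(-\infty,1/400]$, and equals $0$ on $[1/100,\infty)$;
\item $\Theta(x)=(x-1)^2/4$ for $x\le2$, and $\Theta$ is constant on $[3,\infty)$.
\end{itemize}
Let $F=h^{2+\alpha}$ on $[0,\infty)$. Choose $c_1$ so that $c_1\sup F'\le0.01$ for all $\alpha\in(0,1]$. The valley of $A$ is
\[
\psi_A(w)=F(\zeta_A)\,\chi\big(\norm{o_A}^2/\zeta_A^2\big)\ \text{ if }\zeta_A>0,\qquad \psi_A(w)=0\ \text{ otherwise}.
\]
It vanishes outside the closed cone $\mathcal C_A=\{\norm{o_A}\le\zeta_A/10\}$. Set
\begin{align}
\tilde\ell(w,z)={}&h\big(\tfrac\lambda2\norm v^2-\sigma v_z\big)
-\epsilon\sum_{A\in\mathcal A}\chi\big(\norm{v-v_A}^2/s^2\big)\,e^{-\norm{u-ra_A}^2}
+\mu r^2\,\Theta\big(\norm u^2/r^2\big)\nonumber\\
&+\tfrac12F(\norm y)-\sum_{A\in\mathcal A}\mathbf 1\{z\in\Gamma(A)\}\,\psi_A(w).\label{eq:loss}
\end{align}
The first term stores the sample. The second seeds its hash, and the third amplifies it. The last two terms make a descent into the valley of $A$ lower the loss on $\Gamma(A)$ and raise it elsewhere.

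The loss is $\ell=\frac12+\tilde\ell/C_1$, for a large absolute constant $C_1$. SGD on $\ell$ is SGD on $\tilde\ell$ with learning rate $\gamma'=\gamma/C_1$. We may therefore assume that $\gamma'$ is below any given absolute constant.

\subsection{The Loss Belongs to $\cF_{p,\alpha}$}

Let $\mathcal W_A$ be the set of points $(v,\kappa ra_A,x\theta_A)$ with $v$ supported on $A$, $0\le\kappa\le1$ and $x\ge0$.

\begin{lemma}\label{lem:sep}
If $A'\neq A$, then $\mathcal C_{A'}$ is disjoint from both $\mathcal W_A$ and $\mathcal C_A$.
\end{lemma}
\begin{proof}
Every point of $\mathcal W_A$ satisfies
\begin{equation}\label{eq:sep}
\norm{(v,u)-(v_{A'},ra_{A'})}\ge0.8r .
\end{equation}
Indeed, if $A$ and $A'$ are neighbors, then $\norm{u-ra_{A'}}\ge\sqrt3\,r/2$. Otherwise $m<n$ and $\norm{v-v_{A'}}\ge s\sqrt{m+1}\ge r$.

On $\mathcal W_A$, the component of $y=x\theta_A$ orthogonal to $\theta_{A'}$ has norm at least $0.8x$. Hence $\norm{o_{A'}}\ge0.4(x+r)$, whereas $\zeta_{A'}\le x+r$. This proves the first claim.

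Suppose that a point lies in both cones. By symmetry we may assume $\zeta_A\ge\zeta_{A'}\ge0$. Decomposing $y$ along $\theta_{A'}$ gives
\[
\zeta_A-r=\ip y{\theta_A}\le\tfrac12|\zeta_{A'}-r|+\tfrac1{10}\zeta_{A'}\le0.6\zeta_A+0.5r,
\]
so $\zeta_A\le3.75r$. Then $(v_A,ra_A)$ and $(v_{A'},ra_{A'})$ are within $0.75r$ of each other, which contradicts (\ref{eq:sep}).
\end{proof}

\begin{lemma}
If $C_1$ is large enough, then $\ell\in\cF_{p,\alpha}$.
\end{lemma}
\begin{proof}
For each term of (\ref{eq:loss}), we bound by an absolute constant its value, its first two derivatives, the H\"older constant of its Hessian $H$, and $\norm{H_-}_p$. All these quantities are subadditive. Note that bounds $a$ and $a/R$ on the second and third derivatives give a H\"older constant of at most $2a/R^\alpha$.

\emph{First term.} Let $I_z$ be the argument of $h$, and let $g=\nabla I_z=\lambda v-\sigma\mathbf 1_{\{z\}}$. Then $\norm g^2=2\lambda I_z+\sigma^2\le5$ wherever $I_z\le2$. So the derivatives up to order three are bounded. The Hessian $\lambda h'I+h''gg^\top$ has at most one negative eigenvalue.

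\emph{Second term.} The summands have disjoint supports, because $\norm{v_A-v_{A'}}\ge s$. The derivatives up to order three are at most $C\epsilon/s^3=C/d$. In particular $\norm{H_-}_p\le C$.

\emph{Third term.} Its $j$th derivative is at most $C\mu r^{2-j}$ for $0\le j\le3$. The H\"older constant is at most $C\mu/r^\alpha\le C$ by (\ref{eq:par}). Moreover $\norm{H_-}_p\le C\mu k^{1/p}\le C$, since $k\le Cm\ln n$ and $m^{1/p}\le\tau_*$.

\emph{Last two terms.} Let $(\psi,\zeta)$ be either $(\psi_A,\zeta_A)$ or $(F(\norm y),\norm y)$. In both cases $\zeta$ is $1$-Lipschitz. For $\zeta>0$, the chain rule gives the dimension-free bounds
\[
\norm{\nabla^j\psi}\le C\min\{\zeta,1\}^{2+\alpha}\,\zeta^{-j},\qquad 0\le j\le3 .
\]
Thus $\psi$ is twice continuously differentiable everywhere, and it is bounded together with its first two derivatives. Also $\norm{\nabla^2\psi}\le C\zeta_+^\alpha$, and $\norm{\nabla^3\psi}\le C\zeta^{\alpha-1}$ for $\zeta>0$.

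Take two points at distance $a$. If $\zeta\le2a$ at both, their Hessians differ by at most $Ca^\alpha$ by the first bound. Otherwise $\zeta\ge a$ on the segment between them, and the second bound gives the same conclusion. The cones are disjoint by Lemma~\ref{lem:sep}, so summing over $A$ at most doubles the H\"older constant.

Finally, in directions orthogonal to $\theta_A$ and to $o_A$, the second derivative of $-\psi_A$ equals $-2F\chi'/\zeta_A^2\ge0$. In directions orthogonal to $y$, the second derivative of $F(\norm y)$ is non-negative. These terms therefore have at most two and one negative eigenvalues, respectively.
\end{proof}

\subsection{The Run}

Suppose that the inputs in $S$ are distinct, so that $S$ forms a set $A\in\mathcal A$. All $o(\cdot)$ terms below refer to $n\to\infty$ and are uniform in the other parameters. We first analyze the run with $h$ replaced by the identity in the first term of (\ref{eq:loss}), and then check that this changes nothing with high probability.

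We claim that $w_t\in\mathcal W_A$ for all $t$. This holds for $w_0=0$. Near a point of $\mathcal W_A$, all summands indexed by $A'\ne A$ vanish, by Lemma~\ref{lem:sep} and because $\norm{v-v_{A'}}\ge s$. Every training example lies in $\Gamma(A)$. Write $w_t=(v_A+e_t,\ \kappa_tra_A,\ x_t\theta_A)$, and identify $B_t$ with a subset of $A$. Using $\lambda v_A=\sigma\mathbf 1_A/n$, differentiation gives
\begin{align}
e_{t+1}&=\big(1-\gamma'(\lambda+\omega_t)\big)e_t+\gamma'\sigma\big(\mathbf 1_{B_t}/b-\mathbf 1_A/n\big),\label{eq:e}\\
\kappa_{t+1}&=\kappa_t+\gamma'\big(\mu\kappa_t(1+\kappa_t)+\omega'_t\big)(1-\kappa_t),\label{eq:k}\\
x_{t+1}&=x_t+\gamma'\big(\partial_{\zeta_A}\psi_A(w_t)-\tfrac12F'(x_t)\big).\label{eq:x}
\end{align}
The coefficients $\omega_t$ and $\omega_t'$ depend only on $w_t$. They come from the second and the last terms of (\ref{eq:loss}), and they lie in $[0,C]$ because $\chi'\le0$. The second term also gives $\omega'_t\ge2\epsilon e^{-r^2}\ge\epsilon$ whenever $\norm{e_t}\le s/20$. We have $\partial_{\zeta_A}\psi_A\ge0$ and $F'(x)\le Cx$. For small $\gamma'$ it follows that $\kappa_t\le\kappa_{t+1}\le1$ and $x_{t+1}\ge0$, which proves the claim.

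\emph{Phase 1.} Let $W=0$ if $b=n$, and $W=T\gamma^2\sigma^2$ otherwise. In the second case $\gamma\le n^{-3}$, so in both cases $W=o(s^2)$. The last term of (\ref{eq:e}) is centered, and hence
\[
\E\big[\norm{e_{t+1}}^2\mid B_0,\dots,B_{t-1}\big]\le(1-\gamma'\lambda)\norm{e_t}^2+W/T .
\]
Thus $\norm{e_t}^2+(1-t/T)W$ is a non-negative supermartingale for $t\le T$. We have $\norm{e_0}^2=ns^2$, and $\E\norm{e_{t_1}}^2\le s^2/n+W$ for $t_1=\lceil2\tau_*\ln n/\gamma'\rceil$. Apply Ville's inequality from time $0$ and from time $t_1$. With probability $1-o(1)$,
\begin{equation}\label{eq:good}
\norm{e_t}\le n^{0.55}s\quad\text{for }t\le T,\qquad \norm{e_t}\le c_1s/40\quad\text{for }t_1\le t\le T .
\end{equation}
Assume (\ref{eq:good}) from now on. For every $z$ and every $t\le T$, the argument of $h$ in the first term is at most $2n^{0.1}s+2n^{0.55}s=o(1)$ in absolute value. The modified run therefore coincides with the true run.

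The gradients of $\tilde\ell$ at two training examples differ only through the term $-\sigma v_z$. So $\sigma_t\le\sigma/C_1$ and $\hat\sigma_t\le\sqrt2\,\sigma/C_1$. Since $bT\ge n$, this gives $\cD_T\le\sigma$.

\emph{Phase 2.} After time $t_1$ we have $\omega_t'\ge\epsilon$. By (\ref{eq:k}), while $\kappa_t\le1/2$, each step multiplies $\kappa_t+\epsilon/\mu$ by at least $1+\gamma'\mu/2$. Afterwards, each step multiplies $1-\kappa_t$ by at most $1-\gamma'\mu/2$. Since $\ln(1/\epsilon)\le C\ln n$, we have $1-\kappa_t\le1/40$ from some time $t_2\le C\tau_*\ln^2n/\gamma'$ onward.

\emph{Phase 3.} For $t_2\le t\le T$ we have $\norm{o_A}\le r/20\le\zeta_A/20$, so the cutoff in $\psi_A$ equals $1$ and has zero derivative. By (\ref{eq:x}), the variable $\zeta=x_t+r$ is updated by the map
\[
\zeta\mapsto\zeta+\gamma'\big(F'(\zeta)-\tfrac12F'(\zeta-r)\big).
\]
For $r\le\zeta\le1$, the increment is at least $\gamma'\zeta^{1+\alpha}\ge c_1\gamma'\lambda\zeta$. Hence $\zeta$ reaches $1$ within $C\tau_*\ln n/\gamma'$ steps. The map is non-decreasing for small $\gamma'$, so $\zeta$ then remains at least $1$. If $C_*$ is large enough, all three phases are complete by time $T$, and
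\begin{equation}\label{eq:end}
\psi_A(w_T)=F(x_T+r)\ge1 .
\end{equation}

\subsection{Conclusion}

Draw $P$ uniformly among the polynomials of degree less than $n$, and draw $S$ from $D_P^n$. The inputs are distinct with probability at least $1-1/n$. Given distinct inputs, the labels are independent and uniform. We can therefore couple $S$ with a sample from $D_0^n$ so that the two are equal whenever the inputs are distinct. Use the same batches, and the same randomness for the stopping rule, in both experiments.

For large $n$, with probability at least $0.9$ the inputs are distinct and (\ref{eq:good}) holds. We work on this event. The two runs and the two stopping times coincide, and $\cD_T\le\sigma$. The set $\Gamma(A)$ has mass $1$ under $D_P$ and mass $1/N$ under $D_0$.

Let $\tilde L_P$, $\tilde L_0$ and $\tilde L_S$ denote the averages of $\tilde\ell$ over $D_P$, $D_0$ and $S$. The first three terms of (\ref{eq:loss}) are $o(1)$ along the run. Hence, for all $t\le T$ and up to errors of at most $0.01$,
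\[
\tilde L_P(w_t)\ \text{ and }\ \tilde L_S(w_t)\ \text{ equal }\ \tfrac12F(x_t)-\psi_A(w_t),\qquad\quad
\tilde L_0(w_t)\ \text{ equals }\ \tfrac12F(x_t).
\]
Moreover $\psi_A(w_t)\le F(x_t+r)\le F(x_t)+0.01$. Together with (\ref{eq:end}), this gives
\[
\tilde L_0(w_0)\le0.01,\qquad \tilde L_0(w_T)\ge0.48,\qquad \max\{\tilde L_P(w_T),\tilde L_S(w_T)\}\le-0.49 .
\]
Dividing by $C_1$ proves Theorem~\ref{thm:horizon}(ii) for the distribution $D_0$.

The same estimates give $\tilde L_0(w_t)+\tilde L_P(w_t)\ge-0.03$ for every $t\le T$. Therefore, whatever the stopping time $\hat t$,
\[
\big[\tilde L_0(w_{\hat t})-\tilde L_0(w_0)\big]+\big[\tilde L_P(w_{\hat t})-\tilde L_P(w_T)\big]\ge0.45 .
\]
So the regret is at least $0.2/C_1$ in at least one of the two experiments. For one of them, this happens jointly with $\cD_T\le\sigma$ with probability at least $0.45$. If it is the experiment with a random $P$, then the same holds for some fixed $P$ by averaging. This proves Theorem~\ref{thm:stop}(ii). \qed

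\end{document}
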